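# Precise Performance Analysis of Non-Convex Sparse Recovery under Matrix Uncertainties

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse signal is observed through $y=Hx_0+z$, and the receiver holds only a noisy copy of $H$. The corrected LASSO, sparse total least squares and the MAP estimator account for this uncertainty, but their costs are not convex. We determine their limiting optimal cost for Gaussian matrices in the proportional regime, with no convexity or replica-symmetry assumption. The result holds for every bounded lower semicontinuous separable penalty on a compact alphabet. The limit is a variational formula of Parisi type. Its minimizer, when unique, gives the mean squared error and the support recovery rates. We prove uniqueness for almost all parameters, unless the estimator interpolates the data. We also determine exactly when the scalar formula of the convex theory remains valid. For the corrected LASSO, it is valid if and only if the training error it predicts is at least $\epsilon^2$ times the test error it predicts, where $\epsilon^2$ is the uncertainty level.

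## 1. Introduction

Consider the recovery of a sparse vector $x_0\in\mathbb R^n$ from $y=Hx_0+z\in\mathbb R^m$ when only
$$A=\gamma H+\epsilon\Omega,\qquad \gamma^2+\epsilon^2=1,$$
is available, where $\Omega$ is an unknown error matrix. Alrashdi, Ben Atitallah, Al-Naffouri and Alouini [1] computed the limiting performance of the LASSO that uses $A$ as if it were $H$. Three of the main estimators that do account for the error have the form
$$\hat x\in\arg\min_{x\in K^n}\ a(\rho)\frac{\|y-Ax\|^2}{2n}+c(\rho)+\frac1n\sum_{i=1}^n f(x_i),\qquad \rho=\frac{\|x\|^2}{n},\tag{1}$$
followed by a fixed rescaling $\bar\gamma\hat x$.

| Estimator | $a(\rho)$ | $c(\rho)$ | $\bar\gamma$ |
|---|---|---|---|
| Corrected LASSO [2] | $1$ | $-\delta\epsilon^2\rho/2$ | $\gamma$ |
| Sparse total least squares [3] | $(\sigma_z^2+\epsilon^2\rho)^{-1}$ | $0$ | $\gamma$ |
| MAP | $(\sigma_z^2+\epsilon^2\rho/\gamma^2)^{-1}$ | $-\frac\delta2\log a(\rho)$ | $1/\gamma$ |

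Here $\delta=\lim m/n$ and $\sigma_z^2$ is the noise variance. None of these costs is convex in general. The form (1) also contains best subset selection, the SCAD and MCP penalties, and detection over a finite constellation with imperfect channel knowledge.

Order-wise error bounds under matrix uncertainty were proved in [2, 4], and the Bayes-optimal error was predicted in [5]. For convex costs, exact limits follow from approximate message passing [6] or from the Convex Gaussian Min-max Theorem (CGMT) [7]. Without convexity, Gordon's inequality [8] shows that the CGMT formula is still a lower bound on the optimal cost. Vilucchio et al. [9] proved by message passing that this bound is attained under a stability condition, known as the replicon condition. See also [10] for a recent message-passing treatment of non-convex estimators. Beyond the stable regime there are replica predictions [11] and the lifted duality framework of [12], but we know of no proof of the limit of (1).

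The Parisi formula [13, 14, 15] does not apply directly, because the squared residual is not a Gaussian process in $x$. Linearizing it gives a bipartite model with a non-convex covariance. For such models a one-sided bound is known [16], as is an exact formula for centered Ising spins [17].

In this work we find the limit of (1) for all parameters. The proof follows the scheme of Guerra [13] and Aizenman, Sims and Starr [18], and it uses Panchenko's ultrametricity theorem [19]. There are two main new steps. Lemma 2 is an inequality for the effect of one measurement, which replaces the convexity of the covariance. Lemma 3 is a rearrangement argument, which turns the formula for the cost into a limit law for the estimator.

## 2. Problem Setup

### 2.1 Performance Metrics

The mean squared error is $\mathrm{MSE}=\|\bar\gamma\hat x-x_0\|^2/n$. For a threshold $\xi>0$, let $\Phi_{\xi,\rm on}$ be the fraction of indices in the support of $x_0$ with $|\hat x_i|\ge\xi$. Let $\Phi_{\xi,\rm off}$ be the fraction of the other indices with $|\hat x_i|\le\xi$. All three metrics are functions of $\hat\mu_{\hat x}$, where
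$$\hat\mu_x=\frac1n\sum_{i=1}^n\delta_{(x_i,x_{0,i})}.$$

### 2.2 Working Assumptions

The matrices $H$ and $\Omega$ have iid $\mathcal N(0,1/n)$ entries, and $z$ has iid $\mathcal N(0,\sigma_z^2)$ entries. These three and $x_0$ are independent, and $m/n\to\delta\in(0,\infty)$. The empirical law of $x_0$ converges in probability, in the Wasserstein distance $W_2$, to a law $P_0$. With $X_0\sim P_0$, we assume
$$\sigma^2:=\sigma_z^2+\epsilon^2\,\mathbb EX_0^2>0 .$$
For support recovery only, we also assume that the fraction of nonzero entries of $x_0$ tends to $\mathbb P(X_0\ne0)\in(0,1)$.

The set $K\subset[-M,M]$ is compact. The functions $a>0$ and $c$ are continuous, and $f$ is bounded and lower semicontinuous on $K$.

### 2.3 Notation

Throughout, $g$ is standard normal and independent of $X_0$, and $C$ denotes a constant. Let $\mathcal M$ be the set of laws of pairs $(X,X_0)$ with $X\in K$ and $X_0\sim P_0$. It is convex and $W_2$-compact. For $\mu\in\mathcal M$, put
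$$v=v(\mu)=\sigma^2+\mathbb E(X-\gamma X_0)^2 .$$
This is the *test error*, the mean squared residual on a fresh measurement. Let $\varphi$ be the map, nondecreasing in its first argument, with $(\varphi(g,X_0),X_0)\sim\mu$.

A pair $(T,\zeta)$ is *admissible* if $T>0$ and $\zeta$ is a nonnegative, nondecreasing, right-continuous step function on $[0,T)$ with $\int_0^T\zeta\le\delta$. Define
$$D_v(T,\zeta)=\min_{b_0>0}\Big\{\frac{b_0v}2+\frac\delta2\int_0^T\frac{dt}{b(t)}\Big\}-\frac T2,\qquad b(t)=b_0+\int_0^t\zeta .\tag{2}$$

Let $B$ be a Brownian motion and $U$ an independent uniform variable. Write $\mathbb E_t$ for conditional expectation given $U$ and $B|_{[0,t]}$. For a law $\nu$ on $K$, define
$$\psi_{T,\zeta}(\nu)=\sup_{X\sim\nu}J(X),\qquad J(X)=\mathbb E[XB_T]-\frac12\int_0^T\zeta(t)\,\mathbb E(X-\mathbb E_tX)^2dt,\tag{3}$$
where $X$ ranges over functions of $(U,B)$. Finally, set
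$$\mathcal L(\mu)=\sup_{(T,\zeta)\text{ admissible}}\Big\{D_{v(\mu)}(T,\zeta)-\mathbb E\,\psi_{T,\zeta}\big(\mu(\cdot\,|X_0)\big)\Big\}.\tag{4}$$
Restricting (4) to $\zeta=0$ gives the CGMT formula
$$\mathcal L_0(\mu)=\tfrac12\Big(\sqrt{\delta v}-\mathbb E[g\,\varphi(g,X_0)]\Big)_+^2\ \le\ \mathcal L(\mu).\tag{5}$$

## 3. Main Results

The first theorem gives the best fit to the data among vectors with a prescribed empirical law.

**Theorem 1 (Best achievable fit).** *Let $\mu\in\mathcal M$ and $\iota>0$. For all sufficiently small $\eta>0$, with probability tending to one,*
$$\Big|\min\Big\{\frac{\|y-Ax\|^2}{2n}:\ x\in K^n,\ W_2(\hat\mu_x,\mu)\le\eta\Big\}-\mathcal L(\mu)\Big|\le\iota .$$

The limiting cost associated with (1) is therefore
$$\mathcal C(\mu)=a(\mathbb EX^2)\,\mathcal L(\mu)+c(\mathbb EX^2)+\mathbb Ef(X).$$

**Theorem 2 (MSE and support recovery).** *The function $\mathcal C$ attains its minimum on $\mathcal M$. In probability, the optimal cost in (1) converges to $\min\mathcal C$, and the $W_2$ distance from $\hat\mu_{\hat x}$ to the set of minimizers tends to zero. If the minimizer is unique and $(X,X_0)$ has that law, then, in probability,*
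$$\mathrm{MSE}\to\mathbb E(\bar\gamma X-X_0)^2,$$
*and, for every $\xi>0$ that is not an atom of $|X|$,*
$$\Phi_{\xi,\rm on}\to\mathbb P(|X|\ge\xi\mid X_0\ne0),\qquad \Phi_{\xi,\rm off}\to\mathbb P(|X|\le\xi\mid X_0=0).$$

A non-convex cost can have ties, but the next theorem shows that they are exceptional. We say that $\mu$ *interpolates* if $\mathcal L(\mu)=0$.

**Theorem 3 (Uniqueness).**

*(i) If no minimizer of $\mathcal C$ interpolates, then two minimizers with the same $\mathbb EX^2$ and $\mathbb EXX_0$ coincide.*

*(ii) Fix $\delta,P_0,K,a,c,f$ and add a term $\lambda_2\rho$ to the cost. For Lebesgue-almost every $(\sigma_z,\epsilon,\lambda_2)$, either the minimizer is unique or some minimizer interpolates.*

The last theorem determines when the function $\zeta$ is needed. Let $\mathcal E(\mu)=\mathbb E[(\partial_g\varphi(g,X_0))^2]$. The derivative is taken in the Sobolev sense, so $\mathcal E=\infty$ if $\varphi(\cdot,X_0)$ has a jump with positive probability.

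**Theorem 4 (Validity of the CGMT formula).** *Suppose $\mathcal L_0(\mu)>0$. Then $\mathcal L(\mu)=\mathcal L_0(\mu)$ if and only if $\mathcal E(\mu)\le v(\mu)$.*

The inequality $\mathcal E\le v$ is the replicon condition, and its sufficiency agrees with [9]. Its necessity is an analogue of Toninelli's theorem [20] for the Sherrington–Kirkpatrick model.

## 4. Examples

Let $\mathcal C_0$ be the cost predicted by the CGMT, that is, $\mathcal C$ with $\mathcal L_0$ in place of $\mathcal L$. We call the prediction *exact* if $\inf\mathcal C_0=\min\mathcal C$.

**Corollary 1 (Corrected LASSO).** *Let $K=[-M,M]$, $a=1$, $c(\rho)=-\delta\epsilon^2\rho/2$ and $f(x)=\lambda|x|$, with $\lambda>0$ and $0<\epsilon<1$.*

*(i) No minimizer of $\mathcal C$ interpolates, even after a term $\lambda_2\rho$ is added.*

*(ii) The prediction is exact if and only if some minimizer of $\mathcal C_0$ satisfies*
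$$2\mathcal L_0(\mu)/\delta\ \ge\ \epsilon^2\,v(\mu).\tag{6}$$

*(iii) It is exact if $\delta(1-\epsilon)^2\ge1$, or if $\lambda$ is large enough. If $\delta(1-\epsilon)^2<1$, then for each $\lambda$ it fails for all large $M$.*

The left side of (6) is the predicted training error $\|y-A\hat x\|^2/m$. The cost is asymptotically convex only when $\delta(1-\epsilon)^2\ge1$. So the scalar formula survives the loss of convexity, and (6) marks where it stops.

**Corollary 2 (Discrete problems).** *Let $a=1$ and $c=0$. Suppose that $K$ is finite with at least two points, or that $K=[-M,M]$ and $f=\lambda\mathbb 1_{\{x\ne0\}}$ with $\lambda>0$. Then the prediction is never exact, whatever the sampling ratio, noise and uncertainty.*

Theorem 2 gives the true limit in all of these cases.

## 5. Proofs

### 5.1 Cascades and Ultrametricity

We first recall three tools. Angle brackets denote averages over independent samples from a random probability measure.

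**(A) Ruelle cascades** ([21]; [15, Chapter 2 and Section 4.1]). Let $\chi:[0,S)\to[0,1)$ be a nondecreasing step function. The cascade with *profile* $\chi$ is a random probability measure $(p_\alpha)$ on the leaves of a tree. It carries an overlap $\theta(\alpha,\alpha')\in[0,S]$ with $\theta(\alpha,\alpha)=S$. Two sampled leaves satisfy $\mathbb P(\theta\le t)=\chi(t)$ for $t<S$.

Let $B^\alpha\in\mathbb R^d$ be an independent centered Gaussian field with covariance $\theta(\alpha,\alpha')I$. Let $F$ be Lipschitz or a concave quadratic. Then
$$\mathbb E\log\sum_\alpha p_\alpha e^{F(B^\alpha)}=V(0,0),\qquad \partial_tV+\tfrac12\big(\Delta V+\chi|\nabla V|^2\big)=0,\quad V(S,\cdot)=F.\tag{7}$$
If $F$ is $L$-Lipschitz, the logarithm has variance at most $C(1+L^2)$, with $C$ depending on the profile.

Reweighting $p_\alpha$ by $e^{F(B^\alpha)}$ does not change the joint law of the overlaps of sampled leaves. After reweighting, and given $\theta=t$, the fields at two sampled leaves are the endpoints of two copies of the diffusion $dY=\chi\nabla V\,dt+dB$. These copies agree up to time $t$ and evolve independently afterwards.

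**(B) Ultrametricity** ([19]; [15, Theorems 2.13, 2.14, 2.16, 2.17 and 3.2]). Let $\Sigma_n$ be a finite subset of the sphere $\|w\|^2=ne$, where $e>0$. Put $v=\sigma^2+e$ and
$$Q(w,w')=\sigma^2+w\cdot w'/n .$$
Add to a random Hamiltonian on $\Sigma_n$ an independent Gaussian field $\mathrm{per}_n(w)$ with covariance
$$n^{2/3}\sum_{p\ge1}4^{-p}\omega_p^2\,\big(w\cdot w'/(ne)\big)^p .$$
Suppose that the log-partition function has variance $O(n)$, uniformly in $\omega\in[0,3]^{\mathbb N}$. Draw the $\omega_p$ independently and uniformly from $[1,2]$.

Then there are sets of *good* $\omega$, of probability tending to one, with the following property. Along any sequence of good $\omega$, every limit in law of the array $(Q(w^i,w^j))$ of Gibbs samples is also a limit of overlap arrays of cascades on $[0,v]$ whose profiles vanish on $[0,\sigma^2)$. Theorem 3.2 of [15] is written for the hypercube, but its proof uses only that $\|w\|$ is constant.

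**(C) Continuity.** Consider a sequence of random measures and random functions $Y(w)$ with $\mathbb E\langle \exp(2Y)+Y^2\rangle$ bounded. Suppose that the overlaps of independent samples, their values of $Y$ and any further marks converge jointly in law. Then $\mathbb E\log\langle \exp Y\rangle$ converges, and so does the same joint law after reweighting by $\exp Y$. Both limits depend only on the limit law.

Indeed, $\langle Y\rangle\le\log\langle \exp Y\rangle\le\langle \exp Y\rangle$. So the logarithm is bounded in $L^2$, and truncating $Y$ at a high level changes it little in probability. For bounded $Y$, approximate $\log y$ and $1/y$ by polynomials. Both quantities then become averages over finitely many samples.

### 5.2 Identifying the Primary Problem

We begin with elementary properties of (2) and (3). From now on $b_0$ is the minimizer in (2). It is characterized by $s(T)=v$, where $s(t)=\delta\int_0^tb^{-2}$. Integration by parts gives
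$$\int_0^T\zeta(t)\,(v-s(t))\,dt=\delta\int_0^T\frac{dt}{b(t)}-b_0v .\tag{8}$$
Since $b$ is convex, $b_0\le b(t)\le b_0+\delta t/T$. Together with the envelope theorem, this gives
$$\frac{\delta T}{b_0(b_0+\delta)}\le v\le\frac{\delta T}{b_0^2},\qquad \partial_vD_v=\frac{b_0}2 .\tag{9}$$
Moreover, $\psi\ge0$ (take $X$ to be a function of $U$) and $D_v\le\sqrt{\delta vT}-T/2$. So only $T\le4\delta v$ matters in (4), and pairs whose value is bounded away from zero have $T$ and $b_0$ bounded away from zero.

The function $\psi$ is concave, because $U$ can be used to choose between two candidates. Also,
$$|J(X)-J(X')|\le(\sqrt T+\delta M)\|X-X'\|_2,\tag{10}$$
so $\psi$ is $W_2$-Lipschitz with the same constant.

Now put $A'=\epsilon H-\gamma\Omega$. It is independent of $A$, and $H=\gamma A+\epsilon A'$. Therefore
$$Ax-y=A(x-\gamma x_0)-(\epsilon A'x_0+z).$$
Given $x_0$, the last vector is Gaussian, is independent of $A$, and has variance tending to $\sigma^2$. We may thus work with the residual
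$$r(w)=Gw/\sqrt n-\sigma z_0,\qquad w=x-\gamma x_0,$$
where $G$ and $z_0$ are standard Gaussian. Its entries are independent Gaussian fields with covariance $Q$. We treat $\sigma$ as a fixed parameter.

**Proposition 1.** *Let $\mu$ have finite support and rational weights, and let $n$ run through multiples of their denominator. Let $x_0$ have the second marginal of $\mu$ as its empirical law, and put $\Sigma_n=\{x-\gamma x_0:\hat\mu_x=\mu\}$. Then*
$$E_n:=\mathbb E\min_{w\in\Sigma_n}\frac{\|r(w)\|^2}{2n}\longrightarrow\mathcal L(\mu).$$
*Moreover, the supremum in (4) may be restricted to pairs with $\zeta=0$ on $[0,\sigma^2T^2/(4\delta v^2))$.*

*Proof of Theorem 1 from Proposition 1.* Partition the ranges of $X$ and $X_0$ into finitely many intervals whose endpoints are not atoms. Replace $X_0$ by its mean on its interval. Replace $X$ by a point of $K$, in the closure of its interval, where $f$ is least. Then move the weights to rational values, by an amount as small as we wish. Call the resulting law $\mu'$.

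Along a refining sequence of partitions, $\mu'\to\mu$ in $W_2$ and $\limsup\int f\,d\mu'\le\int f\,d\mu$. By martingale convergence, the law of $X$ given the interval of $X_0$ converges almost surely to $\mu(\cdot|X_0)$. By (9) and (10), the expression in braces in (4) then converges uniformly over admissible pairs with bounded $T$. Hence $\mathcal L(\mu')\to\mathcal L(\mu)$.

Round $x_0$ in the same way, alter a small fraction of its entries to make the frequencies exact, and form $\Sigma_n$ from $\mu'$. There is a number $\iota'$, tending to zero along the refining sequence, such that the following hold with probability tending to one.

- If $\eta$ is small and $W_2(\hat\mu_x,\mu)\le\eta$, then $x-\gamma x_0$ lies within $\iota'\sqrt n$ of $\Sigma_n$. To see this, round $x$ and correct the frequencies.
- Each $w\in\Sigma_n$ lies within $\iota'\sqrt n$ of $x-\gamma x_0$ for some $x\in K^n$ with $W_2(\hat\mu_x,\mu)\le\iota'$ and $\frac1n\sum_i f(x_i)=\int f\,d\mu'+o(1)$.

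The norm $\|A\|$ is bounded with probability tending to one. The variable $\min_{\Sigma_n}\|r(w)\|$ is $\sqrt v$-Lipschitz in $(G,z_0)$, so it concentrates. Theorem 1 follows. ∎

Sections 5.3–5.5 prove Proposition 1. Deleting $O(1)$ coordinates changes $E_n$ by $o(1)$. So does adding $o(n)$ rows, as one sees by evaluating them at the old minimizer. We may therefore take $m=\lfloor\delta n\rfloor$ and let $n$ run through the multiples of any fixed integer. We assume $e=v-\sigma^2>0$, since otherwise $\Sigma_n=\{0\}$ and both sides equal $\delta v/2$.

Write $C_\mu=\log|\mathrm{supp}\,\mu|$, so that $\log|\Sigma_n|\le C_\mu n$, and write $\Psi=\mathbb E\psi_{T,\zeta}(\mu(\cdot|X_0))$. The variable $\max_w\|r(w)\|$ is $\sqrt v$-Lipschitz and has mean $O(\sqrt n)$. With the Gaussian Poincaré inequality and (A), this gives the variance condition of (B) for every system used below.

### 5.3 Simplifying the Auxiliary Problem

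In the auxiliary problem, the matrix is replaced by a Gaussian vector indexed by a cascade. The first lemma evaluates this problem. It uses the control representation of Auffinger and Chen [22], in a martingale form as in [23].

**Lemma 1.** *Let $(T,\zeta)$ be admissible with $T\le4\delta v$, and let $\beta>\sup\zeta$. Take the cascade on $[0,T]$ with profile $\zeta/\beta$, and put*
$$S_N=\frac1{\beta N}\mathbb E\log\sum_\alpha p_\alpha\exp\Big(\beta\max_{w\in\Sigma_N}B^\alpha\cdot w\Big)-\frac e2\int_0^T\zeta .$$*Then $\Psi-CN^{-1/4}\le S_N\le\Psi$, with $C$ independent of $\beta$, $T$ and $\zeta$.*

*Proof.* By scaling in (7), the first term is $V(0,0)/N$. Here $V$ solves the equation in (7) with $\zeta$ in place of $\chi$ and with $V(T,h)=\max_wh\cdot w$.

For a bounded adapted process $\pi$, put $Y_t=B_t+\int_0^t\zeta\pi$. Itô's formula gives
$$V(0,0)=\mathbb E\Big[V(T,Y_T)-\frac12\int_0^T\zeta|\pi|^2\Big]+\frac12\,\mathbb E\int_0^T\zeta\,|\pi-\nabla V(t,Y_t)|^2 .$$
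So $V(0,0)$ is the maximum over $\pi$ of the first expectation. Write $V(T,Y_T)$ as a maximum over random $w\in\Sigma_N$. For a given $w$, the best control is $\pi_t=\mathbb E_tw$. Since $\mathbb E|\mathbb E_tw|^2=Ne-\mathbb E|w-\mathbb E_tw|^2$, we obtain
$$NS_N=\max_w\sum_{j=1}^N\Big\{\mathbb E[w_jB_{j,T}]-\frac12\int_0^T\zeta\,\mathbb E(w_j-\mathbb E_tw_j)^2\Big\}.$$
This remains true if independent randomness is added to the filtration. The summands do not change when $w_j$ is replaced by $x_j=w_j+\gamma x_{0,j}$.

Revealing the other Brownian coordinates at time zero can only increase the $j$th summand. That summand is thus at most $\psi$ of the law of $x_j$. Over the indices with a given value of $x_{0,j}$, these laws average to $\mu(\cdot|x_{0,j})$. Concavity gives $S_N\le\Psi$.

Conversely, use independent near-optimizers of (3) in the $N$ coordinates. Changing $O(\sqrt N)$ coordinates on average puts the vector in $\Sigma_N$. By (10) and Cauchy–Schwarz, this costs $O(N^{3/4})$. ∎

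The second lemma treats one measurement. For a random variable $Q\in[0,v]$, define
$$\Lambda(s)=1+\beta\,\mathbb E[v-\max(s,Q)],\qquad \tau(s)=\delta\int_0^s\Lambda^{-2},\qquad 0\le s\le v .$$
Both functions converge uniformly when $Q$ converges in law.

**Lemma 2.**

*(a) Let $Q$ be the overlap of a cascade on $[0,v]$ with profile $\chi$, and let $r^\alpha$ be a scalar Gaussian field with this covariance. Then*
$$\mathbb E\log\sum_\alpha p_\alpha \exp\big(-\beta(r^\alpha)^2/2\big)=-\frac\beta2\int_0^v\frac{ds}{\Lambda(s)} .$$
*After reweighting, and given $Q=s$, the fields at two sampled leaves form a centered Gaussian pair with variances $\tau(v)/\delta$ and covariance $\tau(s)/\delta$. If we reweight by several independent fields, these pairs are independent given $Q$.*

*(b) Let $(Q,\theta)\in[0,v]\times[0,T]$ be any random pair with $\mathbb P(\theta\le t)=\zeta(t)/\beta$ for $t<T$. Then*
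$$\delta\int_0^v\frac{ds}{\Lambda(s)}+\beta\,\mathbb E[\theta(v-Q)]\ \ge\ 2D_v(T,\zeta).\tag{11}$$

*(c) In the setting of (a), put $T=\tau(v)$, $\theta=\tau(Q)$ and $\zeta(\tau(s))=\beta\chi(s)$. Then $(T,\zeta)$ is admissible, $T\le\delta v$, and (11) is an equality. If $\chi=0$ on $[0,\sigma^2)$, then $\zeta=0$ on $[0,\sigma^2T^2/(4\delta v^2))$.*

*Proof.* (a) We have $\Lambda'=-\beta\chi$ and $\Lambda(v)=1$. So the solution of (7) is
$$V(s,h)=-\frac{\beta h^2}{2\Lambda(s)}-\frac\beta2\int_s^v\frac1\Lambda .$$
The diffusion in (A) satisfies $d(Y/\Lambda)=dB/\Lambda$, whence $Y_v=\int_0^vdB/\Lambda$. For several fields, $V$ is a sum over the fields.

(b) Split the expectation in $\Lambda(s)$ according to whether $\theta>t$. For all $s\in[0,v]$ and $t<T$, this gives
$$\beta\,\mathbb E[(v-Q)\mathbb 1_{\{\theta>t\}}]\ \ge\ \Lambda(s)-1-\zeta(t)(v-s).\tag{12}$$
Take $s=s(t)$ and integrate over $t$. In the first integral of (11), substitute $s=s(t)$, so that $ds=\delta\,dt/b^2$. The left side of (11) is then at least
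$$\int_0^T\Big[\frac{\delta^2}{b^2\,\Lambda(s(t))}+\Lambda(s(t))-1-\zeta(t)(v-s(t))\Big]dt .$$
The first two terms sum to at least $2\delta/b$. By (8), the integral is at least $\delta\int b^{-1}+b_0v-T=2D_v$.

(c) Define $b(\tau(s))=\delta/\Lambda(s)$. Then $b'=\zeta$ and $\delta\int_0^{\tau(s)}b^{-2}=s$. So $b$ is the minimizing function in (2), and $s(\cdot)$ is the inverse of $\tau$. It follows that $\{\theta>t\}=\{Q>s(t)\}$ and $\Lambda(s(t))=\delta/b(t)$. Both inequalities in the proof of (b) are therefore equalities.

Since $\Lambda\ge1$, we have $b\le\delta$, which gives admissibility, and $T\le\delta v$. Finally, $\tau(\sigma^2)=\sigma^2b_0^2/\delta$, and (9) gives $b_0\ge T/(2v)$. ∎

In the setting of (b), we will also use the identity
$$\beta\,\mathbb E[Te-\theta(Q-\sigma^2)]=e\int_0^T\zeta+\beta\,\mathbb E[\theta(v-Q)].\tag{13}$$

### 5.4 Lower Bound by Interpolation

Fix $T$, $\zeta$, $\beta$ and the cascade as in Lemma 1, with $N=n$. We add measurements at a Poisson rate, as in [24]. For $u\in[0,1]$, let $m_u$ be Poisson with mean $um$, and put
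$$F(u)=\mathbb E\log\sum_{\alpha,w}p_\alpha\exp\Big(-\frac\beta2\sum_{i\le m_u}r_i(w)^2+\beta\sqrt{1-u}\,B^\alpha\cdot w+\mathrm{per}_n(w)\Big).$$
The expectation includes $\omega$. By Jensen's inequality, the perturbation changes $F$ by $O(n^{2/3})$, and each row changes it by at most $\beta v/2$. With Lemma 1, this gives
$$\frac{F(1)}{\beta n}\ge-E_n-o(1),\qquad \frac{F(0)}{\beta n}\le\frac{C_\mu}\beta+\Psi+\frac e2\int\zeta+o(1).\tag{14}$$
Differentiating the Poisson law and using Gaussian integration by parts, we get
$$\frac{F'(u)}{\beta n}=\frac m{\beta n}\,\mathbb E\log\big\langle \exp(-\beta r_{\rm new}^2/2)\big\rangle-\frac\beta2\,\mathbb E\big\langle Te-\theta(Q-\sigma^2)\big\rangle,\tag{15}$$
where $r_{\rm new}$ is a fresh row.

Condition on $m_u$ and $\omega$. The right side of (15) is then bounded, uniformly in these variables, $u$ and $n$. By (A), the overlap $\theta$ has distribution function $\zeta/\beta$ on $[0,T)$.

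Take any sequence of values of $u$ and of $m_u\le2m$, and any good $\omega$ for the resulting measures on $\Sigma_n$. Pass to a subsequence along which all overlaps converge in law. By (B), (C), Lemma 2(a) and (13), the right side of (15) tends to
$$-\frac\delta2\int_0^v\frac{ds}\Lambda-\frac\beta2\,\mathbb E[\theta(v-Q)]-\frac e2\int\zeta .$$
By (11), this is at most $-D_v-\frac e2\int\zeta$. The excluded values of $m_u$ and $\omega$ have vanishing probability. Hence
$$\sup_u\frac{F'(u)}{\beta n}\le-D_v-\frac e2\int\zeta+o(1).$$
Together with (14), this gives $\liminf E_n\ge D_v-\Psi-C_\mu/\beta$. Letting $\beta\to\infty$ and optimizing over $(T,\zeta)$ proves $\liminf E_n\ge\mathcal L(\mu)$.

### 5.5 Upper Bound by the Cavity Method

Let $\mathcal L^*\le\mathcal L(\mu)$ be the restricted supremum in Proposition 1. Fix $\beta$ and a multiple $N$ of the denominator of $\mu$, and let $n$ run through multiples of $N$. Order the coordinates so that $\Sigma_n\times\Sigma_N\subset\Sigma_{n+N}$, as in [25]. Put
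$$Z_n=\sum_{w\in\Sigma_n}\exp\big(-\beta\|r(w)\|^2/2+\mathrm{per}_n(w)\big).$$
Let $Z^0$ and $\langle\cdot\rangle$ be the partition function and Gibbs measure obtained when $r$ is replaced by $\bar r(w)=Gw/\sqrt{n+N}-\sigma z_0$. Define the residual overlap $P(w,w')=\bar r(w)\cdot\bar r(w')/n$.

**Step 1: the residual overlap is a function of $Q$.** We remove measurements, as in the analysis of the perceptron in [26]. Take $\omega$ good for the system without its first two rows. Pass to a subsequence along which the overlap array of that system converges. Let $\Lambda$ and $\tau$ correspond to the limit law of $Q$.

The measure $\langle\cdot\rangle$ is obtained from that system by reweighting with $\exp(-\beta(\bar r_1^2+\bar r_2^2)/2)$. By (A), (B) and (C), its overlap array has the same limit. Lemma 2(a) identifies the limiting joint law of $Q$ and of the values of $\bar r_1,\bar r_2$ at two samples $w,w'$.

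All moments of these values stay bounded, because the weight is a decreasing function of $\bar r_1^2+\bar r_2^2$. The rows are exchangeable, so
$$\mathbb E\big\langle(P-\tau(Q))^2\big\rangle=\mathbb E\Big\langle\prod_{i=1}^2\big(\delta\,\bar r_i(w)\bar r_i(w')-\tau(Q)\big)\Big\rangle+o(1)\longrightarrow0 .\tag{16}$$
The same computation with $w'=w$ shows that $P(w,w)\to\tau(v)$.

**Step 2: the increment.** In $Z_{n+N}$, restrict the sum to $\Sigma_n\times\Sigma_N$ and use $\lceil\delta N\rceil$ new rows. Both changes can only lower it. Then replace $\mathrm{per}_{n+N}$ by $\mathrm{per}_n$. Their covariances differ by $O(n^{-1/3})$, so by Gaussian interpolation this changes the expected logarithm by $o(1)$. Therefore
$$\mathbb E\log\frac{Z_{n+N}}{Z^0}\ge\mathbb E\log\Big\langle\sum_{\tilde w\in\Sigma_N}\exp\Big(-\frac{\beta\,\bar r(w)\cdot G'\tilde w}{\sqrt{n+N}}-\frac{\beta\|G'\tilde w\|^2}{2(n+N)}-\frac\beta2\sum_{i\le\lceil\delta N\rceil}\tilde r_i^{\,2}\Big)\Big\rangle-o(1).\tag{17}$$
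Here $G'$ holds the $N$ new columns. The new rows $\tilde r_i$ have covariance $Q+o(1)$, and their dependence on $\tilde w$ vanishes in the limit.

For $Z_n$, we have $r(w)=\bar r(w)+c_nG''w$ in law, where $G''$ is an independent copy of $G$ and $c_n^2=N/(n(n+N))$. Therefore
$$\mathbb E\log\frac{Z_n}{Z^0}=\mathbb E\log\Big\langle\exp\Big(-\beta c_n\,\bar r(w)\cdot G''w-\frac\beta2c_n^2\|G''w\|^2\Big)\Big\rangle .\tag{18}$$
For every fixed $C$, the expectation of $\exp(C\max_w\|\bar r(w)\|^2/n)$ stays bounded as $n\to\infty$. So both exponents satisfy the moment condition in (C), and the right sides of (17) and (18) are bounded uniformly in $\omega$.

**Step 3: the limit.** The squared norms in (17) and (18) each contribute the constant $-\beta\delta Ne/2$ in the limit, and these constants cancel.

Given the Gibbs measure, the remaining fields are Gaussian. The vector field $G'^{\top}\bar r(w)/\sqrt{n+N}$ has covariance $(P+o(1))I_N$. The scalar field $c_n\bar r(w)\cdot G''w$ has covariance $NP(Q-\sigma^2)+o(1)$. By (16), we may replace $P$ by $\tau(Q)$.

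By (B) and (C), the difference of the right sides of (17) and (18) is thus a limit of the same expression evaluated on cascades. Consider one such cascade, with its own $\Lambda$ and $\tau$, and define $(T,\theta,\zeta)$ as in Lemma 2(c). Independent fields contribute additively, by the invariance in (A). There are three contributions.

- The sum over $\tilde w$ contributes at least $\beta N(S_N+\frac e2\int\zeta)$.
- The new rows contribute $-\lceil\delta N\rceil\frac\beta2\int_0^v\Lambda^{-1}$.
- The field in (18) contributes $\frac12\beta^2N\,\mathbb E[Te-\theta(Q-\sigma^2)]$, by (7) with a linear $F$. This term is subtracted.

By (13), Lemma 2(c) and Lemma 1, the total is at least
$$\beta N\Big(S_N-D_v-\frac v{2N}\Big)\ \ge\ -\beta N\big(\mathcal L^*+CN^{-1/4}\big).$$

This bound holds along every convergent subsequence and for all good $\omega$. It therefore holds for the lower limit of the increments averaged over $\omega$. Summing the increments gives
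$$\liminf\frac{\mathbb E\log Z_n}{\beta n}\ge-\mathcal L^*-CN^{-1/4}.$$
On the other hand, $\mathbb E\log Z_n\le C_\mu n-\beta nE_n+o(n)$. Letting $N\to\infty$ and then $\beta\to\infty$ gives $\limsup E_n\le\mathcal L^*\le\mathcal L(\mu)$. With Section 5.4, this proves Proposition 1 and Theorem 1. ∎

### 5.6 Applying Theorem 1

*Proof of Theorem 2.* If $\mu_i\to\mu$, then every ball around $\mu$ eventually contains a ball around $\mu_i$. Theorem 1 thus shows that $\mathcal L$ is lower semicontinuous. So is $\mathcal C$, which therefore attains its minimum.

The vectors constructed in Section 5.2 show that the optimal cost is at most $\min\mathcal C+o(1)$ in probability.

For the converse, fix $\iota>0$. By Theorem 1 and the lower semicontinuity of $f$, each $\mu\in\mathcal M$ has a ball in which every $x$ costs at least $\mathcal C(\mu)-\iota$, with probability tending to one. Every $\hat\mu_x$ lies within $o(1)$ of the compact set $\mathcal M$. A finite cover then gives the matching lower bound. It also gives a strictly larger bound outside any neighborhood of the minimizers.

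The MSE is $W_2$-continuous. The mass of $\hat\mu_{\hat x}$ on the closed set $\{X_0=0\}$ converges to $P_0(\{0\})$. So the restrictions of $\hat\mu_{\hat x}$ to that set and to its complement converge weakly, which gives the two recovery rates. ∎

Uniqueness rests on the strict concavity of $\psi$.

**Lemma 3.** *If $\zeta=0$ on $[0,t_0)$, where $0<t_0\le T$, then*
$$\psi\Big(\frac{\nu_1+\nu_2}2\Big)\ge\frac{\psi(\nu_1)+\psi(\nu_2)}2+\frac{\sqrt{t_0}}{16M}\,W_1(\nu_1,\nu_2)^2 .$$

*Proof.* Take $X'\sim\nu_1$ and $X''\sim\nu_2$, and let $X^+$ and $X^-$ be their maximum and minimum. The new pair has the same sum and the same sum of squares as the old one. Also, $\mathbb E_tX^+-\mathbb E_tX^-\ge|\mathbb E_tX'-\mathbb E_tX''|$. Hence
$$J(X^+)+J(X^-)\ge J(X')+J(X'').$$
Let $\varsigma$ be an independent fair sign. Then $X^\varsigma$ has law $(\nu_1+\nu_2)/2$, and $\mathbb E[\varsigma X^\varsigma]=d/2$, where $d=\mathbb E|X'-X''|\ge W_1(\nu_1,\nu_2)$.

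We now correlate $\varsigma$ with the start of the Brownian motion. Put $g=B_{t_0}/\sqrt{t_0}$. The density of $g+\eta\varsigma$ relative to $\mathcal N(0,1)$ has second moment $\cosh\eta^2$, so its relative entropy is at most $\eta^4/2$. By Talagrand's transport inequality, there is a standard normal function $\tilde g$ of $g+\eta\varsigma$ with $\|\tilde g-g-\eta\varsigma\|_2\le\eta^2$.

Take a new pair $(\tilde U,\tilde B)$ and identify $\tilde g$ with $\tilde B_{t_0}/\sqrt{t_0}$. Use $\tilde U$ to generate $(U,\varsigma,B|_{[0,t_0]})$ from its conditional law given $\tilde g$. After time $t_0$, let $B$ have the increments of $\tilde B$.

For $t\ge t_0$, the new filtration contains the old one and $\varsigma$. So the value of $X^\varsigma$ in (3), computed for the new pair, is at least
$$\tfrac12J(X^+)+\tfrac12J(X^-)+\sqrt{t_0}\,\mathbb E[X^\varsigma(\tilde g-g)].$$
The last expectation is at least $\eta d/2-M\eta^2$. Choose $\eta=d/(4M)$. ∎

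*Proof of Theorem 3.* (i) Let $\mu_1\ne\mu_2$ be minimizers with the same two moments, and let $\mu$ be their midpoint. All three laws have the same $v$ and the same $\mathbb EX^2$. By the concavity of $\psi$, the law $\mu$ is also a minimizer, so $\mathcal L(\mu)>0$.

Near-optimal pairs for $\mu$ thus have $T$ bounded away from zero. By Proposition 1 and the uniform approximation in Section 5.2, they can be chosen with $\zeta=0$ on a fixed interval $[0,t_0)$. Applying Lemma 3 to the conditional laws gives $\mathcal L(\mu)<\frac12(\mathcal L(\mu_1)+\mathcal L(\mu_2))$. This contradicts minimality.

(ii) Regard $\mathcal C^*=\min\mathcal C$ as a function of $(\sigma^2,\gamma,\lambda_2)$, which is a smooth change of parameters. By (9) it is locally Lipschitz, hence differentiable almost everywhere. Take a point of differentiability at which no minimizer interpolates, and let $\mu$ be any minimizer there.

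We have $\mathcal C^*\le\mathcal C(\mu)$ at all nearby parameters, with equality at this point. This has three consequences.

1. Varying $\lambda_2$ gives $\mathbb EX^2=\partial_{\lambda_2}\mathcal C^*$.
2. Near-optimal pairs have $b_0$ bounded below. By (9), lowering $\sigma^2$ lowers $\mathcal L(\mu)$ at a linear rate, so $\partial_{\sigma^2}\mathcal C^*>0$.
3. The cost $\mathcal C(\mu)$ depends on $(\sigma^2,\gamma)$ only through $v(\mu)$. Differentiating along the curve on which $v(\mu)$ is constant gives
$$\partial_\gamma\mathcal C^*+2\big(\mathbb EXX_0-\gamma\,\mathbb EX_0^2\big)\,\partial_{\sigma^2}\mathcal C^*=0 .$$

So all minimizers share both moments, and (i) applies. ∎

### 5.7 Comparison with the CGMT

*Proof of Theorem 4.* Let $c_j(X_0)$ be the normalized Hermite coefficients of $\varphi(\cdot,X_0)$, so that $\mathcal E=\sum_jj\,\mathbb Ec_j^2$. If a Gaussian component of $g$ with variance $q$ is revealed, the expected conditional variance of $\varphi$ is
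$$N(q)=\sum_j(1-q^j)\,\mathbb Ec_j^2 .$$
The ratio $N(q)/(1-q)$ increases to $\mathcal E$ as $q\uparrow1$.

Suppose first that $\mathcal E\le v$, and fix $(T,\zeta)$. In (3), choose $X=\varphi(g,X_0)$ with the standard normal variable $g=\sqrt{\delta/v}\int_0^TdB/b$. Then
$$\mathbb E(X-\mathbb E_tX)^2=N(s(t)/v)\le v-s(t),\qquad \mathbb E[XB_T]=I\,\mathbb E[g\varphi],$$
where $I=\mathbb E[gB_T]=\sqrt{\delta/v}\int b^{-1}\le\sqrt T$. By (8), the expression in braces in (4) is at most
$$\big(\sqrt{\delta v}-\mathbb E[g\varphi]\big)I-T/2\le\mathcal L_0 .$$

Suppose next that $\mathcal E>v$. Take $T=2\mathcal L_0$, which is optimal for $\zeta=0$. Choose $t_1<T$ such that $N(t/T)>v(1-t/T)$ on $[t_1,T)$, and let $\zeta=\eta\mathbb 1_{[t_1,T)}$. At $\eta=0$ we have $b_0^2=\delta T/v$, so
$$D_v(T,\zeta)=D_v(T,0)-\frac\eta2\int_{t_1}^Tv(1-t/T)\,dt+o(\eta).$$

To expand $\psi$, fix $X_0$ and put $g=B_T/\sqrt T$ and $X^*=\varphi(g,X_0)$. Write $\{X^*>x\}=\{g>g_x\}$. For $X$ with the same law as $X^*$, let $\mathcal D_x$ be the symmetric difference of this event and $\{X>x\}$. Since the density of $g$ is at most $1/2$,
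$$\mathbb E[(X^*-X)g]=\int_{-M}^M\mathbb E\big[|g-g_x|\mathbb 1_{\mathcal D_x}\big]dx\ge\frac12\int_{-M}^M\mathbb P(\mathcal D_x)^2dx\ge\frac{(\mathbb E|X-X^*|)^2}{4M}.$$
So near-optimizers of (3) converge to $X^*$ in $L^2$ as $\eta\to0$, uniformly in $X_0$. It follows that
$$\mathbb E\psi_{T,\zeta}\le\mathbb E\psi_{T,0}-\frac\eta2\int_{t_1}^TN(t/T)\,dt+o(\eta).$$
Subtracting the two expansions shows that $\mathcal L>\mathcal L_0$. ∎

*Proof of Corollaries 1 and 2.* We start with three observations.

First, a law under which $X$ takes finitely many values does not interpolate. Indeed, each fixed $x$ has $\|y-Ax\|^2\le\eta n$ with probability at most $(C\eta)^{m/2}$. Take a union bound, and apply Theorem 1 with $K$ equal to that finite set.

Second, since $\mathcal L\ge\mathcal L_0$, the prediction is exact if and only if some minimizer of $\mathcal C_0$ has $\mathcal L=\mathcal L_0$.

Third, let $\mu$ minimize $\mathcal C_0$, and put $R=\sqrt{2\mathcal L_0}$ and $b=R\sqrt{\delta/v}$. Write $c(\rho)=-c_0\rho/2$, where $c_0=\delta\epsilon^2$ in Corollary 1 and $c_0=0$ in Corollary 2. Replace $\varphi(g,X_0)$ by another variable on an independent event of small probability, and differentiate in that probability. This shows that, almost surely,
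$$\varphi(g,X_0)\in\arg\min_{x\in K}\Big\{\frac b2(x-\gamma X_0)^2-Rgx+f(x)-\frac{c_0}2x^2\Big\}.\tag{19}$$

*Corollary 2.* If $R=0$, then $X$ takes finitely many values, so $\mathcal L>0=\mathcal L_0$. If $R>0$, then (19) shows that $\varphi$ has a jump, and Theorem 4 gives $\mathcal L>\mathcal L_0$.

*Corollary 1(i).* Suppose that a minimizer of $\mathcal C$ interpolates. Let $h$ be smooth, with compact support in $(-M,M)\setminus\{0\}$. By Theorem 1 and the bound on $\|A\|$, replacing $X$ by $X+\eta h(X)$ raises $\mathcal L$ by $O(\eta^2)$. So the total penalty is stationary at $X$ whenever $X\notin\{0,\pm M\}$. Then $X$ takes finitely many values, which contradicts the first observation.

*Corollary 1(ii).* Condition (6) reads $b^2\ge\delta c_0$. If $b\le c_0$, it fails, because $c_0<\delta$. In that case (19) gives $X\in\{0,\pm M\}$, and $\mathcal L>\mathcal L_0$ as in Corollary 2.

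If $b>c_0$, then $\varphi$ is a clipped soft threshold, with slope $0$ or $R/(b-c_0)$. Gaussian integration by parts and (5) give
$$\mathcal E=\frac R{b-c_0}\,\mathbb E[g\varphi]=\frac{R(\sqrt{\delta v}-R)}{b-c_0}=v\,\frac{b(\delta-b)}{\delta(b-c_0)} .$$
Thus $\mathcal E\le v$ exactly when $b^2\ge\delta c_0$, and Theorem 4 applies.

*Corollary 1(iii).* The function $\mathcal C_0$ has a minimizer, because the maximal correlation $\mathbb E[g\varphi]$ is upper semicontinuous in $\mu$. We always have $\mathbb E[g\varphi]\le\sqrt v$, which gives (6) when $\delta(1-\epsilon)^2\ge1$. As $\lambda\to\infty$, the minimizers satisfy $\mathbb EX^2\to0$. Then $2\mathcal L_0/(\delta v)\to1$, and (6) holds again.

Now suppose $\delta(1-\epsilon)^2<1$. Any law satisfying (6) has
$$\mathcal C_0\ge\frac{c_0}2(v-\mathbb EX^2)\ge-c_0M\,\mathbb E|X_0| .$$
Let $h$ be $g/L$ clipped to $[-1,1]$. The choice $X=Mh$ has predicted cost
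$$\frac{M^2}2\Big[\big(\sqrt\delta\,\|h\|_2-\mathbb E[gh]\big)_+^2-\delta\epsilon^2\|h\|_2^2\Big]+O(M).$$
Since $\mathbb E[gh]/\|h\|_2\to1$ as $L\to\infty$, the bracket is negative for a large fixed $L$. So for large $M$, no minimizer satisfies (6). ∎

## 6. Conclusion

We have determined the limiting performance of the global minimizers of non-convex regularized least squares under matrix uncertainty. One formula covers the corrected LASSO, sparse total least squares, MAP estimation and discrete detection, including the regime in which the CGMT prediction is provably wrong. The analysis assumes Gaussian matrices and a bounded alphabet. It does not say whether the global minimizer can be computed efficiently.
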